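\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Efficient MSE for Short-Block Sources Is a Fixed Point of OAMP/VAMP State Evolution with the Best Efficient Denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal/vector approximate message passing (OAMP/VAMP) alternates between a linear estimator and a denoiser, and its mean square error (MSE) settles at a fixed point of state evolution. This paper shows that the same fixed-point relation governs the best efficient algorithm of any kind, even if optimal denoising of the source is itself intractable. We consider real noisy linear systems with right-orthogonally invariant matrices of bounded spectrum. The length-$N$ signal consists of independent blocks of length up to about $N^{1/7}$, whose common law is arbitrary apart from moment conditions. Efficient means polynomial time with advice in a real-number model. Without any hardness conjecture, we prove that the least efficiently achievable MSE is a crossing point of the linear transfer curve of OAMP/VAMP and the MSE curve of the best efficient denoiser. One-sided, upper and lower limits are used where the latter curve jumps or fails to converge. The proof extends sufficient-statistic damping from memory AMP to arbitrary black-box estimators, and then extracts a Gaussian-channel denoiser from the damped estimator. For a fixed source with an S-shaped fixed-point diagram, it follows that at every noise level but at most one, the optimal efficient MSE is either the largest fixed point or the optimum under unlimited computation. We do not determine which case occurs.
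\end{abstract}

\section{Introduction}
Consider estimating $x\in\R^N$ from $y=Ax+w$, where $A$ is a known random matrix and $w$ is Gaussian noise. We are interested in large systems whose signal is a concatenation of many independent blocks. A block may be a scalar, the codeword of one user, or a sample of any other high-dimensional distribution. Two computational difficulties then arise together: removing the interference between blocks, and denoising a single block.

\subsection{Background}
Approximate message passing (AMP) treats these two tasks separately, and for Gaussian matrices its MSE follows a scalar recursion called state evolution \cite{DMM,BM}. OAMP/VAMP \cite{OAMP,VAMP} covers right-orthogonally invariant matrices, including Lipschitz denoisers that act on groups of entries \cite{Plugin}. Memory AMP (MAMP) \cite{MAMP} avoids the matrix inverse of OAMP/VAMP and introduces an optimized damping of past messages. Takeuchi interpreted this damping as the formation of a sufficient statistic \cite{Tak}.

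Liu, Huang, Yang, Zhang and Kurkoski \cite{SS} turned the idea into a general construction, sufficient-statistic MAMP (SS-MAMP). Optimal damping makes the error covariances of any MAMP L-banded. The variances therefore decrease, and the state evolution converges.

\subsection{Motivation and Related Works}
The guiding question of \cite{SS} is how given local processors are best combined. Its answer stays within MAMP, and the extension to other algorithms is left open.

Other optimality results for AMP also restrict the competitor. They cover first-order and related iterative methods \cite{CMW,MW,DLM}, convex penalties \cite{TYR}, and, in the spiked Wigner model, low-degree polynomials \cite{Li,FJSW}. At the other extreme, the unrestricted minimum MSE for an IID signal is known to satisfy the fixed-point equations for Gaussian matrices \cite{RP}, for certain product matrices \cite{BMMK}, and for invariant matrices under a high-temperature condition \cite{LFSW}.

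These results do not constrain a general polynomial-time algorithm. They also leave open whether a joint receiver could exploit the structure of a source in a way that no efficient stand-alone denoiser can.

\subsection{Contributions}
We work with real systems, positive noise variance, bounded spectra and independent blocks of length up to about $N^{1/7}$ (Assumptions \ref{as:x} and \ref{as:A}). Let $\rho(m)$ be the signal-to-noise ratio (SNR) that the linear step of OAMP/VAMP delivers at MSE $m$.
\begin{itemize}
\item Given an arbitrary estimator and arbitrary denoisers as black boxes, we construct with polynomial overhead a new estimator, for a slightly larger system, that is essentially no worse. Up to a chosen tolerance, its MSE $m$ is at most the risk of each given denoiser that works below SNR $\rho(m)$.
\item Conversely, from the new estimator and polynomial advice we extract a denoiser that attains MSE $m$, up to the tolerance, above SNR $\rho(m)$. These two reductions form Theorem \ref{th:red}.
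\item Let $d(q)$ be the least MSE of an efficient denoiser at SNR $q$. The least efficiently achievable MSE of the linear system satisfies
\begin{equation}\label{eq:fp}
m_\star=d(\rho(m_\star))
\end{equation}
if $d$ exists as a limit and is continuous. Theorem \ref{th:fp} gives the general form.
\item For a fixed source with an S-shaped fixed-point diagram, there is no intermediate performance. Except at one noise level at most, efficient algorithms either stop at the largest fixed point or do as well as unlimited computation (Corollary \ref{co:fix}).
\end{itemize}
When \eqref{eq:fp} has several solutions, we do not identify $m_\star$ among them. The degree of the polynomial overhead depends on the tolerance and is not explicit.

\subsection{Connection to Existing Work}
\emph{Connection to SS-MAMP \cite{SS}:} We keep its central mechanism. An estimate is replaced by the best linear combination of available vectors, and the gains from repeating this step must tend to zero. In \cite{SS} the messages are Gaussian by design and their covariances come from state evolution. For a black box neither is available, so we estimate the damping weights from the data and derive the Gaussian channel.

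\emph{Connection to the cavity method:} Removing variables to obtain self-consistency equations is classical; see \cite{OW} for invariant couplings. Montanari \cite{Mon} proved that exact posterior marginals on sparse graphs obey density evolution. Our argument cannot use the posterior, which may be inaccessible to efficient algorithms on both sides of \eqref{eq:fp}.

\subsection{Other Related Work}
Improving a predictor until no efficient test correlates with its error is the principle of \cite{TTV,HKRR}. Reductions that give sharp performance limits for planted clique appear in \cite{NR}. We also borrow the Gaussian rotation of Maurey and Pisier \cite{Pis}, the use of gradients to find relevant subspaces \cite{CDW}, and risk estimation by added noise \cite{OLT}. Our splitting of a Haar matrix is similar in spirit to the projections in \cite{Ner}.

\subsection{Notation}
$P_W$ and $P_W^\perp$ are the orthogonal projections onto a subspace $W$ and its complement. For $v\in\R^j$, $[v]_R$ is the projection of $v$ onto the centered ball of radius $R\sqrt j$. Matrices carry the Frobenius inner product, and $\mathrm{pol}(B)=B(B^\T B)^{-1/2}$. We write $(u;v)$ for vertical concatenation. A Gaussian vector or matrix has IID $\mathcal N(0,1)$ entries unless stated otherwise. TV means total variation, and $O_P,o_P$ are orders in probability.

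\subsection{Paper Outline}
Section \ref{s:pre} states the model. Section \ref{s:cav} separates a few blocks from the system. Section \ref{s:ss} finds a sufficient statistic for one block. Section \ref{s:con} gives the reductions, and Section \ref{s:opt} derives \eqref{eq:fp}. Longer proofs are in the appendices.

\section{Preliminaries}\label{s:pre}
\subsection{Problem Formulation}
All objects are indexed by $n\to\infty$. The constant $C$ and the noise variance $\sigma^2>0$ are fixed, $w\sim\mathcal N(0,\sigma^2I)$, and $x,A,w$ are independent.

\begin{assumption}\label{as:x}
The signal consists of $N/k$ independent blocks with a common law $\pi_n$ on $\R^k$, where $N/n\to1$ and $k=k_n\le n^{1/7}$. A block $\xi$ satisfies $\E\|\xi\|^2=k$ and $\E\|\xi\|^4\le Ck^2$.
\end{assumption}

\begin{assumption}\label{as:A}
$A=U\Sigma V^\T$, where $U\Sigma$ is deterministic and $V$ is Haar distributed on the orthogonal group. The $N$ eigenvalues of $A^\T A$ lie in $[0,C]$. The empirical eigenvalue law of $A^\T A/\sigma^2$ converges weakly to a law $\mu$ with mean $\bar\lambda>0$.
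\end{assumption}

Multiply $y$ by $U^\T/\sigma$, add or delete pure-noise entries, complete $V$ at random on the kernel of $A$, and shuffle the rows. This gives the equivalent form
\begin{equation}
y=Ax+w,\quad A=\mathrm{diag}(s)V^\T,\quad w\sim\mathcal N(0,I_N),
\end{equation}
which we use from now on. We call $(y,s,V)$ an \emph{instance} of size $N$ and put $\Lambda=A^\T A$. In the proofs we enlarge $C$ so that $s_i^2\le C$. The \emph{subsystem} of a smaller size uses the initial entries of the shuffled list $s$. All sizes are multiples of $k$ and equal $n(1+o(1))$.

Assumption \ref{as:x} gives $\|x\|^2/N=1+O_P(\sqrt{k/N})$ and
\begin{equation}\label{eq:clip}
\E\|\xi-[\xi]_R\|^2/k\le C/R^2 .
\end{equation}

\subsection{Efficient Estimators and Denoisers}
An \emph{estimator} $\mathcal A$ is a measurable, possibly randomized, map from instances to vectors. Its error is the random variable $\err(\mathcal A)=\|\mathcal A(y,s,V)-x\|^2/N$. A \emph{denoiser} $\mathcal D$ is such a map from $\R^k$ to $\R^k$. Its risk at SNR $q$ is
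\[
\risk_q(\mathcal D)=\E\|\mathcal D(\xi+q^{-1/2}\eta)-\xi\|^2/k,
\]
where $\eta$ is an independent Gaussian vector. No continuity is assumed.

A map is \emph{efficient} if it is computed on all inputs in time polynomial in $n$, with polynomially many real numbers as advice. Arithmetic, comparisons, singular value decompositions and Gaussian sampling are exact primitives.

\begin{definition}[Optimal Efficient MSE]\label{de:opt}
Fix $(\pi_n),\mu,C,\sigma$. A value $m$ is achievable if, for every $\epsilon>0$, some efficient estimator satisfies
\[
\limsup_n\Pr\{\err>m+\epsilon\}\le\epsilon
\]
for every sequence of sizes and spectra allowed by Assumptions \ref{as:x} and \ref{as:A}. The least achievable value is $m_\star$. With infima over efficient denoisers, let
\begin{align*}
\underline d(q)&=\inf_{\mathcal D}\liminf_n\risk_q(\mathcal D),\\
\overline d(q)&=\inf_{\mathcal D}\limsup_n\risk_q(\mathcal D).
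\end{align*}
\end{definition}
Two curves are needed because $\pi_n$ may vary arbitrarily with $n$.

\subsection{The Linear Transfer Curve}
Let $m_{\rm L}=\int(\lambda+1)^{-1}d\mu<1$. For $0<m\le m_{\rm L}$, define $\gamma\ge1$ and $\rho(m)$ by
\begin{equation}\label{eq:rho}
m=\int\frac{d\mu(\lambda)}{\lambda+\gamma},\qquad \rho(m)=\frac1m-\gamma .
\end{equation}
Put $\rho(0)=\bar\lambda$, and $\rho(m)=\rho(m_{\rm L})$ for $m>m_{\rm L}$. Then $\rho$ is positive and continuous. It is nonincreasing in $m$, because $d\rho/d\gamma=m^{-2}\int(\lambda+\gamma)^{-2}d\mu-1\ge0$.

For an IID source, the fixed points of the state evolution of Bayes-optimal OAMP/VAMP are the solutions of $m=\mmse(\rho(m))$, where $\mmse(q)$ is the least risk of any denoiser \cite{OAMP,VAMP,LFSW}.

\section{A Cavity Model}\label{s:cav}
In this section, we show that an instance of size $N+d$ is equivalent to one of size $N$ together with $d$ conditionally independent Gaussian observations.

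\subsection{Splitting and Joining}
\begin{definition}[Cavity Model]
Take an instance of size $N$, called the base, and put
\[
\bar x=x/\sqrt N,\qquad \bar b=P_{\mathrm{span}(x)}^\perp A^\T w/\sqrt N .
\]
Let $\xi_1,\dots,\xi_d$ form $d/k$ further source blocks, and let $s_1^+,\dots,s_d^+$ continue the shuffled list. The $i$-th \emph{wire} is the triple $(g_i,s_i^+,y_i^+)$, where
\begin{equation}\label{eq:wire}
\begin{aligned}
\alpha_i&=\ip{g_i^0}{\bar x},\qquad g_i=g_i^0+(\xi_i-\alpha_i)\bar b,\\
y_i^+&=s_i^+\alpha_i+w_i^+ .
\end{aligned}
\end{equation}
One observes the base instance, the wires, and $z=z^0+\tau w$ with $\tau=n^{-0.275}$. Here $g_i^0,z^0\in\R^N$ and $w_i^+\in\R$ are independent Gaussians.
\end{definition}

Since $\bar b\perp\bar x$, we also have $\alpha_i=\ip{g_i}{\bar x}$. Moreover, $\|\bar b-A^\T w/\sqrt N\|=O_P(N^{-1/2})$ and $\|\bar b\|^2=\bar\lambda+o_P(1)$.

\begin{lemma}[Splitting and Joining]\label{le:split}
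Let $d=O(n^{0.46})$. There are polynomial-time randomized maps with the following properties.

(a) \textup{Split} takes an instance of size $N+d$. Jointly with the signal $(x;\xi)$, its output is within $o(1)$ in TV of the cavity model.

(b) \textup{Join} takes the base and the wires. Jointly with $(x;\xi)$, its output is within $o(1)$ in TV of an instance of size $N+d$. The output has singular values $(s;s^+)$ and a basis $V'$. The last $d$ entries of $V'^\T(x;\xi)$ equal $\alpha+o_P(1)$, and for all $v\in\R^N$,
\begin{equation}\label{eq:basis}
\|V'^\T(v;0)-(V^\T v;0)\|\le2\|P_{\mathrm{span}(g_1,\dots,g_d)}v\| .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:split}.
\end{IEEEproof}

\subsection{Pilots for Damping}
Optimal damping needs inner products with the unknown signal. To estimate them, reserve $d_{\rm p}=k\lceil n^{0.45}/k\rceil$ wires and define, with sums over these wires,
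\begin{equation}
p_b=\frac{A^\T z}{\tau\sqrt N},\qquad
p_x=p_b+\frac{\sum_i s_i^+y_i^+g_i}{\sum_i(s_i^+)^2}.
\end{equation}

\begin{lemma}[Pilots]\label{le:pilot}
Let a subspace $\mathcal T$ of dimension at most $D$ be computed without $z$ and the reserved wires. Then
\[
\|P_{\mathcal T}(p_b-\bar b)\|^2+\|P_{\mathcal T}(p_x-\bar x)\|^2=O_P(Dn^{-0.45}).
\]
\end{lemma}
\begin{IEEEproof}
Condition on $\mathcal T$, the base with its signal and noise, and all $s_i^+,\xi_i$. We may assume that $\|\bar x\|$ and $\|\bar b\|$ are bounded. Along any unit vector, $p_b-A^\T w/\sqrt N$ has second moment at most $C/(\tau^2N)=O(n^{-0.45})$.

By \eqref{eq:wire}, the vectors $s_i^+y_i^+g_i$ are independent with means $(s_i^+)^2(\bar x-\|\bar x\|^2\bar b)$. Their variances along any unit vector are $O(1+\xi_i^2)$. Also $\sum_i\xi_i^2=O_P(d_{\rm p})$, and $\sum_i(s_i^+)^2\ge d_{\rm p}\bar\lambda/2$ with probability tending to one. Sum over an orthonormal basis of $\mathcal T$ and use $\|\bar x\|^2=1+O_P(\sqrt{k/N})$.
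\end{IEEEproof}

\section{Sufficient Statistic for a Block}\label{s:ss}
In this section, $G=[g_1\cdots g_k]$ and $\xi,\alpha,s^+,y^+\in\R^k$ refer to the wires of one block.

\subsection{The Gaussian Channel Behind a Subspace}
Fix the base with its signal and noise, $s^+$, and a subspace $W\subset\R^N$. Put $W'=W+\mathrm{span}(\bar x)$ and $x_\perp=P_W^\perp\bar x$. Define
\begin{equation}
b'=P_{W'}\bar b,\quad \rho_W=\|b'\|^2,\quad
\gamma_W=\Big\|\frac{x_\perp}{\|x_\perp\|^2}+b'\Big\|^2 .
\end{equation}

\begin{lemma}[Sufficiency of a Gaussian Channel]\label{le:suff}
(a) If $q\ge\rho_W$, then $(P_WG,y^+)$ can be sampled in polynomial time from $r=\xi+q^{-1/2}\eta$, with its exact conditional law given $\xi$.

(b) If $x_\perp\ne0$, then given $(\xi,P_WG,y^+)$, the variable $\alpha_i$ is Gaussian with variance $1/((s_i^+)^2+\gamma_W)$. Furthermore, $\gamma_W\ge\|\bar x\|^{-2}$.
\end{lemma}
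\begin{IEEEproof}
Note that $\ip{b'}{\bar x}=0$. For (a), add to $r_ib'$ a centered Gaussian vector with covariance $P_{W'}-b'b'^\T/q\succeq0$. The result $u_i$ has the law of $P_{W'}g_i^0+\xi_ib'$. Now set $\alpha_i=\ip{u_i}{\bar x}$, $P_Wg_i=P_W(u_i-\alpha_ib')$ and $y_i^+=s_i^+\alpha_i+w_i^+$.

For (b), the density of $(P_{W'}g_i,y_i^+)$ is proportional to
\[
\exp\big(-\tfrac12\|P_{W'}g_i-(\xi_i-\alpha_i)b'\|^2-\tfrac12(y_i^+-s_i^+\alpha_i)^2\big).
\]
With $P_Wg_i$ fixed, the vector inside the norm is affine in $\alpha_i$ with slope $x_\perp/\|x_\perp\|^2+b'$. This gives the variance. The slope has inner product $1$ with $\bar x$, which gives the last claim.
\end{IEEEproof}

\subsection{Learning the Subspace from a Black Box}\label{s:learn}
Let $\mathcal E$ be any estimator for size $N+k$. Join the base with one block of wires and run $\mathcal E$. Let $\hat\xi(G)$ be the last $k$ entries of the output, and let $\hat\alpha(G)$ be its last $k$ coordinates in the basis $V'$. We view both as randomized functions of $G$, with the base, $s^+$ and $y^+$ held fixed. Every call uses fresh randomness.

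Let $\mathcal F$ be the following list of bounded functions, for $R=1,\dots,\lceil\log n\rceil$:
\begin{itemize}
\item the entries of $[\hat\xi]_R$, and $\|[\hat\xi]_R\|^2$;
\item $[\hat\alpha_i]_R$ and $[\hat\alpha_i]_R^2$ for $i\le k$.
\end{itemize}
For a subspace $W$ and an independent Gaussian matrix $G'$, put
\begin{equation}
G_\varphi=P_WG+P_W^\perp(G\cos\varphi+G'\sin\varphi).
\end{equation}

Take wire blocks numbered $0,\dots,L$, with $L=\lceil n^{0.15}\rceil$. Let $\hat x^\ell$ be the first $N$ entries of the output of $\mathcal E$ when block $\ell$ is joined, and write $\hat x=\hat x^0$. Start from
\[
W_0=\mathrm{span}(\hat x,\Lambda\hat x,A^\T y).
\]
For $\ell=1,\dots,L$, do the following with block $\ell$ and $W=W_{\ell-1}$.
\begin{enumerate}
\item Draw $\varphi$ uniformly from $(0,\pi/2)$, and draw $N^3$ copies of $G'$.
\item Call $\mathcal E$ once for each copy. For each $F\in\mathcal F$, let $\hat H_F$ be the average of $F(G_\varphi)P_W^\perp G'$.
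\item Let $W_\ell$ be spanned by $W$ and the columns of all $\hat H_F$.
\end{enumerate}
Then $\dim W_L=O(Lk^2\log n)=O(n^{0.44})$.

\begin{lemma}[The Subspace Determines the Loss]\label{le:sub}
Let $\ell$ be uniform on $\{1,\dots,L\}$, let $W=W_{\ell-1}$, and let $\tilde G=G_{\pi/2}$ for block $\ell$. Let $\mathcal G$ be the $\sigma$-field generated by $\ell$, the base with its signal and noise, all singular values, and everything drawn for blocks $0,\dots,\ell-1$. Fix an integer $R$ and put
\begin{align*}
D_\xi(\cdot)&=\|[\xi]_R-[\hat\xi(\cdot)]_R\|^2/k,\\
D_\alpha(\cdot)&=([\alpha_1]_R-[\hat\alpha_1(\cdot)]_R)^2,
\end{align*}
where $\xi$ and $\alpha_1$ are the true values for block $\ell$. For $D\in\{D_\xi,D_\alpha\}$ and every sequence of estimators,
\[
\E\big|\E\{D(G)-D(\tilde G)\mid\mathcal G\}\big|\to0 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:sub}.
\end{IEEEproof}

Lemmas \ref{le:suff} and \ref{le:sub} suggest how to turn an estimator into a denoiser.

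\begin{definition}[Extracted Denoiser]\label{de:ext}
Take as advice a base with its signal and noise, a vector $s^+$, a subspace $W$ with $\rho_W\le q$, and a radius $R$. On input $r$, sample $(P_WG,y^+)$ by Lemma \ref{le:suff}(a), form $\tilde G$, and output $[\hat\xi(\tilde G)]_R$. Let $d_{\mathcal E}(q)$ be the infimum of $\risk_q$ over these denoisers and the zero denoiser.
\end{definition}

\section{Sufficient-Statistic Estimators}\label{s:con}
For a general estimator, $\rho_W$ need not be related to the MSE. In this section, damping enforces the relation $\rho_W\approx\rho(m)$.

\subsection{One Damping Stage}
Fix a finite set $\mathcal Q\subset(0,\infty)$, denoisers $\mathcal D_q$ for $q\in\mathcal Q$, and a radius $R_0$. Let $\mathcal E$ be an estimator for size $N+k$. We always clip its output by $[\cdot]_2$. We also symmetrize it, by shuffling the signal blocks and the rows before each call and undoing the shuffle afterwards.

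Put $N'=N+(L+1)k+d_{\rm p}$, and consider an instance of size $N'$ with signal $x'$. A \emph{run} shuffles its blocks and rows, splits off blocks $0,\dots,L$ and the reserved wires, and computes $\hat x$. Vectors from a run are placed in $\R^{N'}$ by inserting zeros and undoing the shuffle.

A run can denoise its block $1$ at SNR $q$ as follows. For $c\in[0,C]\cap n^{-1}\mathbb Z$, compute
\begin{equation}\label{eq:vc}
\begin{aligned}
v_c&=(A^\T y-\Lambda\hat x+c\hat x)/\sqrt N,\quad \hat a_c=\ip{v_c}{p_b},\\
\hat\nu_c&=\|v_c\|^2-2\hat a_c\ip{v_c}{p_x}+\hat a_c^2 .
\end{aligned}
\end{equation}
Take the first $c$ with $\hat a_c\ge q$ and $q\hat\nu_c\le\hat a_c^2$, and output zero if there is none. Otherwise output $[\mathcal D_q(r)]_{R_0}$, where
\begin{equation}\label{eq:r}
r=G^\T v_c/\hat a_c+(1/q-\hat\nu_c/\hat a_c^2)^{1/2}\eta
\end{equation}
and $\eta$ is a fresh Gaussian vector. Do this for every block of $x'$, each time with an independent run conditioned to make that block its block $1$. Call the resulting vector $\tilde x_q\in\R^{N'}$.

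Let $\mathcal T$ be the span of
\begin{itemize}
\item $W_L$, $\Lambda W_L$ and $\hat x^1$ from one run, called the main run;
\item the estimate $\hat x'$ from an independent run;
\item the vectors $\tilde x_q$, $q\in\mathcal Q$.
\end{itemize}
The damped estimator $\mathcal E^+$ acts on size $N'+d_{\rm p}$. It splits off $d_{\rm p}$ wires and computes $\mathcal T$ from the resulting base. It then outputs $\sqrt{N'}P_{\mathcal T}p_x$, padded with zeros and clipped. With $\hat x$ from the main run, define
\[
\gain(\mathcal E)=\E\|P_{\mathcal T}(x'-\hat x)\|^2/N'.
\]

\begin{lemma}[Monotonicity]\label{le:mono}
The errors can be coupled so that $\err(\mathcal E^+)\le\err(\mathcal E)+o_P(1)$. Moreover,
\[
\E\,\err(\mathcal E^+)\le\E\,\err(\mathcal E)-\gain(\mathcal E)+o(1).
\]
\end{lemma}
\begin{IEEEproof}
Since $\dim\mathcal T=O(n^{0.44})$, Lemmas \ref{le:split} and \ref{le:pilot} give $\|\sqrt{N'}P_{\mathcal T}p_x-P_{\mathcal T}x'\|=o_P(\sqrt N)$. Since $\hat x\in\mathcal T$,
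\begin{equation}\label{eq:pyth}
\|x'-P_{\mathcal T}x'\|^2=\|x'-\hat x\|^2-\|P_{\mathcal T}(x'-\hat x)\|^2 .
\end{equation}
The removed coordinates have energy $O_P(n^{0.45})$. Apart from them, $\|x'-\hat x\|^2$ is at most the squared error of $\mathcal E$ on the joined instance. Clipping does not increase the error when the signal lies in the clipping ball, which has probability tending to one. All normalized errors are uniformly integrable by clipping and Assumption \ref{as:x}, so we may take expectations.
\end{IEEEproof}

\subsection{Estimators That Damping Cannot Improve}
\begin{lemma}[Vanishing Gain Forces a Fixed Point]\label{le:sat}
Suppose that, along a sequence $n\to\infty$, $\gain(\mathcal E)\to0$ and $\err(\mathcal E)$ converges in law to a random variable $m$. Suppose also that $\risk_q([\mathcal D_q]_{R_0})\to d_q$ and $d_{\mathcal E}(q)\to d_q^*$ for $q\in\mathcal Q$. Then almost surely $m\le1$, and
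\[
\rho(m)>q\ \Rightarrow\ m\le d_q,\qquad
\rho(m)<q\ \Rightarrow\ m\ge d_q^* .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:sat}.
\end{IEEEproof}

\subsection{Construction from an Arbitrary Estimator}
Let $\mathcal E_0$ be a given estimator $\mathcal A$, clipped and symmetrized, and put $\mathcal E_{t+1}=\mathcal E_t^+$. Choose the sizes $N_0<\dots<N_T$ so that $N_T$ is the size of the system to be solved. Then $N_T-N_0=O(Tn^{0.45})$.

The estimator $\mathcal A^*$ draws $t$ uniformly from $\{0,\dots,T-1\}$, splits its input down to size $N_t$, applies $\mathcal E_t$, and pads with zeros. Let $\mathcal D_q^*$ be a denoiser from Definition \ref{de:ext} whose risk is within $1/n$ of $\min_{t<T}d_{\mathcal E_t}(q)$.

Both $\mathcal A^*$ and $\mathcal D_q^*$ run in time $n^{O(T)}$, counting each call to $\mathcal A$ or $\mathcal D_q$ as one step. Only $\mathcal D_q^*$ needs additional advice.

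\begin{theorem}[Estimation--Denoising Reductions]\label{th:red}
Suppose that Assumptions \ref{as:x} and \ref{as:A} hold. Fix $\epsilon\in(0,1)$ and a finite set $\mathcal Q\subset(0,\infty)$. There are $T$ and $R_0$, depending only on $\epsilon,\mathcal Q,\mu,C,\sigma$, such that the following hold for every estimator $\mathcal A$, all denoisers $\mathcal D_q$, and all large $n$. Write $m=\err(\mathcal A^*)$.

(a) For every $a$,
\[
\Pr\{m\le a+\epsilon\}\ge\Pr\{\err(\mathcal A)\le a\}-\epsilon,
\]
where $\mathcal A$ acts on the subsystem of size $N_0$.

(b) With probability at least $1-\epsilon$, for all $q\in\mathcal Q$,
\begin{align}
\rho(m)\ge q+\epsilon\ &\Rightarrow\ m\le\risk_q(\mathcal D_q)+\epsilon,\label{eq:up}\\
\rho(m)\le q-\epsilon\ &\Rightarrow\ m\ge\risk_q(\mathcal D_q^*)-\epsilon.\label{eq:low}
\end{align}
\end{theorem}
\begin{IEEEproof}
For every fixed $T$, part (a) follows from Lemmas \ref{le:split} and \ref{le:mono}. Since $\E\,\err(\mathcal E_0)\le9$, Lemma \ref{le:mono} also gives $\sum_{t<T}\gain(\mathcal E_t)\le10$ for large $n$. By \eqref{eq:clip}, we can choose $R_0$ so that clipping adds at most $\epsilon/2$ to any denoising risk that is at most $1$.

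Suppose that no $T$ works for (b). For each $T$ there is then a sequence of systems and oracles for which (b) fails infinitely often. Choose from it a failing index $n_T$, increasing in $T$. Take $n_T$ so large that the gains sum to at most $10$, and that the size ratios, the spectra and the errors of the final splitting are within $1/T$ of their limits.

More than $\epsilon T/2$ values of $t$ have conditional failure probability above $\epsilon/2$. One of them has $\gain(\mathcal E_t)\le20/(\epsilon T)$. The chosen stages form a sequence that satisfies Assumptions \ref{as:x} and \ref{as:A} and has vanishing gain.

Pass to a subsequence on which the error law and all risks converge, allowing infinite limits for unclipped risks. Lemma \ref{le:sat} applies. By the choice of $R_0$, the bound $m\le1$ and the continuity of $\rho$, the probability that \eqref{eq:up} fails tends to zero. The same holds for \eqref{eq:low}, because $\risk_q(\mathcal D_q^*)\le d_{\mathcal E_t}(q)+1/n$. This is a contradiction.
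\end{IEEEproof}

\section{The Optimal Efficient MSE Is a Fixed Point}\label{s:opt}
\subsection{General Sources}
\begin{theorem}[Computational Fixed-Point Relation]\label{th:fp}
Suppose that Assumptions \ref{as:x} and \ref{as:A} hold. For all $0<q<\rho(m_\star)<q'$,
\begin{equation}\label{eq:main}
\underline d(q')\le m_\star\le\overline d(q).
\end{equation}
In particular, \eqref{eq:fp} holds if $\underline d=\overline d=d$ and $d$ is continuous at $\rho(m_\star)$. The same is true if efficiency is replaced by any class closed under polynomial-time oracle computation with advice, such as the class of all measurable maps.
\end{theorem}
\begin{IEEEproof}
For $\epsilon>0$, take $\mathcal A$ from Definition \ref{de:opt} for the value $m_\star$. Its guarantee holds on the subsystem of size $N_0$, since every sequence of sublists of that size satisfies Assumption \ref{as:A}. By Theorem \ref{th:red}(a), $m=\err(\mathcal A^*)\le m_\star+2\epsilon$ outside an event of probability $3\epsilon$, for large $n$.

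For the upper bound, let $\mathcal Q=\{q\}$ and take an efficient $\mathcal D_q$ whose risk is eventually at most $\overline d(q)+\epsilon$. If $\epsilon$ is small, then $\rho(m_\star+2\epsilon)\ge q+\epsilon$. By \eqref{eq:up}, $m\le\overline d(q)+2\epsilon$ with probability at least $1-4\epsilon$. Hence $\overline d(q)$ is achievable.

For the lower bound, suppose $\underline d(q')>m_\star$. There is $\delta>0$ such that every $m\ge0$ with $|m-m_\star|\le\delta$ satisfies $\rho(m)\le q'-\delta$ and $m<\underline d(q')-2\delta$. Let $\mathcal Q=\{q'\}$, $\mathcal D_{q'}=0$ and $\epsilon<\delta/2$. The denoiser $\mathcal D_{q'}^*$ is efficient, so its risk is eventually at least $\underline d(q')-\delta$. Thus \eqref{eq:low} excludes $|m-m_\star|\le\delta$. It follows that $m<m_\star-\delta$ with probability at least $1-4\epsilon$. Since $\epsilon$ is arbitrary, this contradicts the definition of $m_\star$.

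The only property of the class that we used is closure under the two reductions.
\end{IEEEproof}

If only one value satisfies \eqref{eq:main}, the efficient denoising curves determine $m_\star$ exactly. In general, any lower bound on efficient denoising transfers to the linear system. If $\underline d\ge f$ for a continuous $f$, then $m_\star\ge f(\rho(m_\star))$.

\subsection{Fixed Sources}
Let $k$ and $\pi_n=\pi$ be fixed, and put
\[
\mathrm{Fix}=\{m:m=\mmse(\rho(m))\}.
\]

\begin{corollary}[No Intermediate Performance]\label{co:fix}
Suppose that Assumptions \ref{as:x} and \ref{as:A} hold with a fixed source.

(a) For every $\epsilon>0$, any estimator can be converted with polynomial overhead into one that satisfies Theorem \ref{th:red}(a) and whose error is within $\epsilon$ of $\mathrm{Fix}$ with probability at least $1-\epsilon$, for large $n$.

(b) Both $m_\star$ and its counterpart for unlimited computation belong to $\mathrm{Fix}$.

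(c) Vary $\sigma^2$ over an interval with the matrices fixed. Suppose that $\mathrm{Fix}$ consists of three branches $m_-<m_\circ<m_+$, that the range of each lies below the range of the next, and that $m_\circ$ is strictly decreasing in $\sigma^2$. Then there is $\sigma_{\rm c}^2$, possibly an endpoint, such that $m_\star=m_-$ for $\sigma^2<\sigma_{\rm c}^2$ and $m_\star=m_+$ for $\sigma^2>\sigma_{\rm c}^2$. In the first case, unlimited computation gives no improvement.
\end{corollary}
\begin{IEEEproof}
The posterior mean can be approximated in mean square by fixed step functions. Thus $\underline d=\overline d=\mmse$, which is continuous, and (b) follows from Theorem \ref{th:fp}.

For (a), use these denoisers in Theorem \ref{th:red}, with $\mathcal Q$ a fine grid of a neighborhood of the range of $\rho$. Since $\risk_q(\mathcal D_q^*)\ge\mmse(q)$, we can make $|m-\mmse(\rho(m))|$ arbitrarily small. This continuous function of $m$ is bounded away from zero outside the $\epsilon$-neighborhood of $\mathrm{Fix}$.

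For (c), $m_\star$ is nondecreasing in $\sigma^2$, because an algorithm can add noise. It therefore passes through the branches in order, and it meets the decreasing branch at most once. The last claim follows from (b).
\end{IEEEproof}

For a centered IID source, under the usual regularity conditions, $m_+$ is the limiting MSE of Bayes-optimal OAMP/VAMP \cite{OAMP,VAMP,Tak}. In the setting of (c), any efficiently achievable constant improvement on OAMP/VAMP therefore makes $m_-$ efficiently achievable at every smaller noise level in the interval.

\section{Conclusion}
Sufficient-statistic damping does not require the estimator to be a message-passing algorithm. For invariant linear systems with many short independent blocks, it applies to any black box. Once damping brings no further gain, the estimator does no better on a block than a denoiser of comparable complexity at the SNR given by state evolution. This yields the fixed-point relation for the optimal efficient MSE.

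It remains open which fixed point is attained when there are several. Longer blocks, noiseless systems and complex-valued systems are not covered by the present proofs.

\appendices
\section{Proof of Lemma \ref{le:split}}\label{ap:split}
\emph{The maps.} For $G\in\R^{N\times d}$ of full rank and $\Gamma\in\R^{d\times d}$, put $K=(G;\Gamma)$ and $J=(0;I_d)$. Define
\begin{align*}
U_G&=\mathrm{pol}(G),\qquad V^+=\mathrm{pol}(K),\\
E&=\mathrm{pol}\big((I-V^+V^{+\T})J\big),\\
Q&=(I-U_GU_G^\T;0)+EU_G^\T .
\end{align*}
The columns of $V^+$ and $E$ form an orthonormal basis of $\mathcal S=\mathrm{range}(G)\times\R^d$. Hence $[Q,V^+]$ is orthogonal.

Join draws a Gaussian $\Gamma$ and outputs $(y;y^+)$, $(s;s^+)$ and $V'=[QV,V^+]$. If $v\perp\mathrm{range}(G)$, then $V'^\T(v;0)=(V^\T v;0)$. This proves \eqref{eq:basis}.

Split receives $V'=[V^-,V^+]$. It draws a Gaussian $K'$ of the same shape as $V^+$, and sets $K=V^+(K'^\T K')^{1/2}$ and $V=Q^\T V^-$. Then $K$ is Gaussian. By invariance of $V^-$ under right multiplication, $V$ is Haar and independent of $K$. Finally, Split draws a Gaussian $z$ and adds $\tau z$ to the first $N$ observations.

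If $\tau$ is replaced by zero and $\Gamma$ is kept, Join inverts Split. It therefore suffices to compare the output of Split, including $\Gamma$, with the cavity model and an independent $\Gamma$. The argument below also covers $\tau=0$.

\emph{Linearization.} Put $\alpha=G^\T\bar x$ and $\Delta=\xi-\alpha$. The operator norms of $G^\T G/N-I$, $K^\T K/N-I$ and $E-J$ are $O_P(\sqrt{d/N})$. The vectors $\alpha$, $\xi$ and $P_{\mathcal S}(x;\xi)$ have norm $O_P(\sqrt d)$. Thus, in Euclidean norm,
\begin{align*}
Q^\T(x;\xi)&=x+G\Delta/\sqrt N+O_P(d/\sqrt N),\\
V^{+\T}(x;\xi)&=\alpha+O_P(d/\sqrt N).
\end{align*}
Let $P=P^\perp_{\mathrm{span}(x)}$. The vector $(I-P)G\Delta/\sqrt N$ has norm $|\ip\alpha\Delta|/\|x\|=O_P(d/\sqrt N)$.

These remainders tend to zero and are independent of the Gaussian observation noise. Dropping them costs $o(1)$ in TV. We are left with $y_i^+=s_i^+\alpha_i+w_i^+$ and $y=Ax+\tilde w$, where
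\[
\tilde w=w+APG\Delta/\sqrt N+\tau z .
\]

\emph{Reversal of the dependence.} Condition on $x,\xi,\alpha,V,s,s^+$, which have the same law in both models. The only part of $PG$ that interacts with $\tilde w$ is $PG\Delta/\|\Delta\|$. Let $u=(PG\Delta/\|\Delta\|;z)$, viewed as a vector in $x^\perp\times\R^N$, and let
\[
B=[\,\|\Delta\|AP/\sqrt N,\ \tau I\,].
\]
With $u^0$ standard Gaussian, the pair consisting of $u$ and the base noise is $(u^0,w+Bu^0)$ here. In the cavity model it is $(u^0+B^\T w,w)$. The two covariance matrices are
\[
\begin{bmatrix}I&B^\T\\B&I+BB^\T\end{bmatrix},\qquad
\begin{bmatrix}I+B^\T B&B^\T\\B&I\end{bmatrix}.
\]
Both tend to the identity in operator norm. Their difference has Frobenius norm
\[
O(\sqrt N\|B\|_{\rm op}^2)=O_P(d/\sqrt N+\tau^2\sqrt N)=o_P(1).
\]
The Gaussian relative entropy formula and Pinsker's inequality complete the proof.

\section{Proof of Lemma \ref{le:sub}}\label{ap:sub}
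The losses are bounded. We may therefore restrict to a $\mathcal G$-measurable event, of probability tending to one, on which $\|\bar x\|$ and $\|\bar b\|$ are bounded. Constants may depend on $R$.

Condition on $\mathcal G$ and $\xi$. The map $g_i^0\mapsto g_i$ has determinant one. So $(g_i,y_i^+)$ has density proportional to
\[
\exp\big(-\tfrac12\|g_i-(\xi_i-\alpha_i)\bar b\|^2-\tfrac12(y_i^+-s_i^+\alpha_i)^2\big),
\]
with $\alpha_i=\ip{g_i}{\bar x}$. The gradient of the joint log-density in $G$ is $-G+\Psi$, where column $i$ of $\Psi$ is
\[
(\xi_i-\alpha_i)\bar b+(s_i^+w_i^+-\ip{g_i^0}{\bar b})\bar x .
\]
Let $\psi$ be $1$ or $[\alpha_1]_R$, and put $\Xi=\psi\Psi+\nabla_G\psi$. Then
\begin{equation}\label{eq:Xi}
\Xi=\bar b\,a^\T+\bar x\,c^\T,\qquad \E(\|a\|^2+\|c\|^2)=O(k),
\end{equation}
where this expectation also averages over $\xi$.

Let $F$ be a smooth compactly supported function of $(G,y^+)$. The derivative of $\E\{\psi F(G_\varphi)\}$ in $\varphi$ is
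\[
\E\{\psi\ip{\nabla F(G_\varphi)}{P_W^\perp(G'\cos\varphi-G\sin\varphi)}\}.
\]
Integrate by parts in $G'$ and in $G$. The second derivatives cancel, leaving $-\sin\varphi\,\E\ip{P_W^\perp\nabla F(G_\varphi)}{\Xi}$. Another integration by parts in $G'$ shows that this equals $-\E\ip{H_\varphi}\Xi$, where
\[
H_\varphi=\E_{G'}\{F(G_\varphi)P_W^\perp G'\}.
\]
Therefore
\begin{equation}\label{eq:interp}
\E\{\psi(F(G)-F(\tilde G))\}=\int_0^{\pi/2}\E\ip{H_\varphi}{\Xi}\,d\varphi .
\end{equation}
Both sides integrate $F$ against finite signed measures. So \eqref{eq:interp} holds for all bounded measurable $F$, and by averaging for randomized $F$. Testing against matrices of unit norm gives $\|H_\varphi\|_{\rm F}\le\sup|F|$.

Expand the square in $D_\xi$ or $D_\alpha$. Apart from a term that cancels in $D(G)-D(\tilde G)$, we obtain at most two terms $\psi F$. In each, $F$ is bounded by a constant and is a linear combination of members of $\mathcal F$, with coefficients determined by $\xi$.

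Let $\hat H$ be the same combination of the matrices $\hat H_F$. At the sampled angle, $\E\|\hat H-H_\varphi\|_{\rm F}^2=O(k/N^2)$. The columns of $\hat H$ lie in the range of $\Pi_\ell=P_{W_\ell}-P_{W_{\ell-1}}$. Hence
\[
|\ip{H_\varphi}{\Xi}|\le\|H_\varphi\|_{\rm F}\|\Pi_\ell\Xi\|_{\rm F}+\|H_\varphi-\hat H\|_{\rm F}\|\Xi\|_{\rm F}.
\]
The projections $\Pi_1,\dots,\Pi_L$ are mutually orthogonal. For uniform $\ell$, this gives $\E(\|\Pi_\ell\bar x\|^2+\|\Pi_\ell\bar b\|^2)=O(1/L)$. By \eqref{eq:Xi} and Cauchy--Schwarz, the expected absolute value of \eqref{eq:interp} is $O(\sqrt{k/L}+k/N)=o(1)$.

\section{Proof of Lemma \ref{le:sat}}\label{ap:sat}
By Lemma \ref{le:split}, we may analyze any single run in the cavity model. For the main run, put $e=x-\hat x$ and
\[
m_j=e^\T\Lambda^je/N,\qquad \theta=(m_0,m_1,m_2).
\]
Note that $0\le m_j\le C^jm_0$. Pass to a subsequence on which $\theta$ converges in law. We use the same letters for the limit. Let $\ell$ and $W$ be as in Lemma \ref{le:sub}.

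\subsection{Consequences of Vanishing Gain}
Since $\mathcal T$ contains $W_L$ and $\Lambda W_L$,
\begin{equation}\label{eq:orth}
\|P_We\|+\|P_W\Lambda e\|=o_P(\sqrt N).
\end{equation}
Also $\ip{x-\hat x}{\hat x^1-\hat x}=o_P(N)$. Blocks $0$ and $1$ are exchangeable, so $\ip{x-\hat x^1}{\hat x-\hat x^1}=o_P(N)$ as well. The sum of these two quantities is $\|\hat x^1-\hat x\|^2$. The same argument applies to two independent runs. Since $(\hat x,\hat x^\ell)$ has the law of $(\hat x,\hat x^1)$,
\begin{equation}\label{eq:agree}
\|\hat x^\ell-\hat x\|+\|\hat x'-\hat x\|=o_P(\sqrt N).
\end{equation}

We have $x=\hat x+e$ and $A^\T w=(A^\T y-\Lambda\hat x)-\Lambda e$, and in each case the first summand lies in $W$. By \eqref{eq:orth},
\[
x_\perp=e/\sqrt N+o_P(1),\quad P_W^\perp\bar b=-\Lambda e/\sqrt N+o_P(1).
\]
Now $\|\bar b\|^2-\rho_W$ is the squared distance from $P_W^\perp\bar b$ to $\mathrm{span}(x_\perp)$. Therefore $\rho_W=\tilde\rho+o_P(1)$, where
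\begin{equation}\label{eq:rt}
\tilde\rho=\bar\lambda-m_2+m_1^2/m_0 .
\end{equation}
Here $\tilde\rho$ extends continuously by $\bar\lambda$ at $m_0=0$. The approximation remains valid for small $m_0$, since that squared distance is at most $C^2m_0+o_P(1)$. Where $m_0$ is bounded away from zero, we also have $\gamma_W=\tilde\gamma+o_P(1)$, with
\begin{equation}\label{eq:gt}
\tilde\gamma=(1-2m_1)/m_0+\tilde\rho .
\end{equation}
Lemma \ref{le:suff}(b) gives $\tilde\gamma\ge1$ in the limit.

Finally, for any constant $c$, \eqref{eq:orth} gives $\ip{Ae}{A\hat x-cy}=o_P(N)$. Hence
\[
m_1\le\|Ax-cy\|^2/N+o_P(1)=(1-c)^2\bar\lambda+c^2+o_P(1).
\]
Optimizing $c$ shows that, in the limit,
\begin{equation}\label{eq:m1}
m_1\le\bar\lambda/(1+\bar\lambda)<1 .
\end{equation}

\subsection{The Attached Block Is Typical}
Join block $\ell$ to the base and run $\mathcal E$. Let $e^+$ be its error vector, and let $\theta^+=(m_0^+,m_1^+,m_2^+)$ be the corresponding moments for the joined matrix. By symmetrization, $\|\xi-\hat\xi\|^2=O_P(k)$. Thus \eqref{eq:agree} gives $\|e^+-(e;0)\|=o_P(\sqrt N)$.

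The vector $e$ is independent of the $g_i^0$ of block $\ell$. So $\|G^\T e\|=O_P(\sqrt{Nk})$ by \eqref{eq:wire}, while $G^\T G/N=I+o_P(1)$. Then \eqref{eq:basis} yields $\theta^+-\theta=o_P(1)$. In particular, the limit $m_0$ has the law of $m$, and we identify the two.

Let $\chi\ge0$ be continuous and compactly supported, and put $\lambda_+=(s_1^+)^2$. On a true instance, symmetry among blocks and among rows gives, for $j=0,1,2$,
\begin{align*}
\E\{\chi(\theta^+)m_0^+\}&=\E\{\chi(\theta^+)\|\xi-\hat\xi\|^2/k\},\\
\E\{\chi(\theta^+)m_j^+\}&=\E\{\chi(\theta^+)\lambda_+^j(V'^\T e^+)_{N+1}^2\}.
\end{align*}
Clipping both the truth and its estimate decreases the right sides and makes the integrands bounded. We may then apply Lemma \ref{le:split}(b) and replace $\theta^+$ by $\theta$. Since $\theta$ and $\lambda_+$ are $\mathcal G$-measurable, Lemma \ref{le:sub} gives, for every fixed $R$,
\begin{align}
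\E\{\chi(\theta)m_0\}&\ge\E\{\chi(\theta)D_\xi(\tilde G)\}-o(1),\label{eq:lx}\\
\E\{\chi(\theta)m_j\}&\ge\E\{\chi(\theta)\lambda_+^jD_\alpha(\tilde G)\}-o(1).\label{eq:la}
\end{align}
The symmetry among rows also shows that, in the limit, $\lambda_+$ has law $\mu$ and is independent of $\theta$.

\subsection{The Linear Equation}
Take $\chi$ supported in $\{m_0>0\}$. Given $\mathcal G$, the estimate $\hat\alpha_1(\tilde G)$ depends only on $(P_WG,y^+)$ and independent randomness. By Lemma \ref{le:suff}(b), its mean square error for $\alpha_1$ is at least $1/(\lambda_+ +\gamma_W)$, and the same is true of its clipped version. Since $\alpha_1\sim\mathcal N(0,\|\bar x\|^2)$, replacing $\alpha_1$ by $[\alpha_1]_R$ changes this bound by an amount that vanishes as $R\to\infty$.

Let $n\to\infty$ and then $R\to\infty$ in \eqref{eq:la}. As $\chi$ is arbitrary, almost surely on $\{m_0>0\}$,
\[
\delta_j:=m_j-\int\frac{\lambda^j\,d\mu(\lambda)}{\lambda+\tilde\gamma}\ge0,\qquad j=0,1,2.
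\]
Put $\vartheta=\tilde\rho-m_1/m_0$. From \eqref{eq:rt} and \eqref{eq:gt},
\begin{align*}
\delta_1+\tilde\gamma\delta_0&=m_1+\tilde\gamma m_0-1=m_0\vartheta,\\
\delta_2+\tilde\gamma\delta_1&=m_2+\tilde\gamma m_1-\bar\lambda=-(1-m_1)\vartheta .
\end{align*}
Both left sides are nonnegative. By \eqref{eq:m1}, it follows that $\vartheta=0$ and all $\delta_j$ vanish. Thus $\tilde\gamma=1/m_0-\tilde\rho$ and $m_0=\int(\lambda+\tilde\gamma)^{-1}d\mu$, which is \eqref{eq:rho}. In particular $m\le m_{\rm L}<1$. Writing $\rho=\rho(m)$, we have
\begin{equation}\label{eq:lin}
\tilde\rho=\rho,\qquad m_1=\rho m,\qquad \bar\lambda-m_2=\rho-\rho^2m .
\end{equation}
These identities hold trivially when $m=0$.

\subsection{The Lower Bound}
Let $\chi\ge0$ be a continuous function of $m_0$ with compact support in $\{\rho(m_0)<q\}$. By \eqref{eq:lin}, the event that $\chi>0$ and $\rho_W>q$ has vanishing probability.

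When $\rho_W\le q$, the base, $s^+$ and $W$ are valid advice in Definition \ref{de:ext}. The block $\xi$ is independent of $\mathcal G$. So Lemma \ref{le:suff}(a), \eqref{eq:clip} and the triangle inequality give
\[
\E\{D_\xi(\tilde G)\mid\mathcal G\}^{1/2}\ge d_{\mathcal E}(q)^{1/2}-\sqrt C/R .
\]
Insert this in \eqref{eq:lx}, and let $n\to\infty$ and then $R\to\infty$. We obtain $\E\{\chi(m)m\}\ge d_q^*\,\E\chi(m)$. Hence $m\ge d_q^*$ almost surely on $\{\rho(m)<q\}$.

\subsection{The Upper Bound}
Now let $\chi\ge0$ be continuous with compact support in $\{\rho(m_0)>q\}$. Consider the denoising step of one run. Condition on everything except the signal and the wire noise of block $1$. By \eqref{eq:wire},
\[
G^\T v_c=a_c\xi+\mathcal N(0,\nu_cI_k),
\]
where $a_c=\ip{v_c}{\bar b}$ and $\nu_c=\|v_c-a_c\bar x\|^2$. By Lemma \ref{le:pilot}, the estimates in \eqref{eq:vc} differ from $a_c$ and $\nu_c$ by $O_P(n^{-0.225})$, uniformly in $c$. Since $\sqrt k\,n^{-0.225}\to0$, whenever some $c$ is accepted, the pair $(\xi,r)$ from \eqref{eq:r} is within $o_P(1)$ in TV of $(\xi,\xi+q^{-1/2}\eta)$.

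We next check that some $c$ is accepted. Put $\hat b=(A^\T y-\Lambda\hat x)/\sqrt N$. From \eqref{eq:orth} and $\bar b\perp\bar x$, up to $o_P(1)$,
\[
\|\hat b\|^2=\bar\lambda-m_2,\qquad a_c=\bar\lambda-m_2+cm_1 .
\]
Take the grid point nearest to $\rho=\rho(m_0)$. By \eqref{eq:lin}, again up to $o_P(1)$,
\[
a_c=\rho,\qquad \nu_c=\|\hat b-\rho e/\sqrt N\|^2=\rho .
\]
On $\{\chi>0\}$, $\rho$ exceeds $q$ by a fixed margin, so both acceptance conditions hold outside an event of vanishing probability.

Let $Z$ be the squared error of the denoised block divided by $k$. It is uniformly integrable, because $R_0$ is fixed. We conclude that
\begin{equation}\label{eq:Z}
\E\{\chi(m_0)Z\}=d_q\,\E\chi(m_0)+o(1),
\end{equation}
where $m_0$ and $Z$ belong to the same run.

The run used in $\tilde x_q$ for a uniformly chosen block is an unconditioned run, independent of the main run given the instance. By \eqref{eq:agree}, the two runs have the same $m_0$ up to $o_P(1)$. So \eqref{eq:Z} gives, with $m_0$ from the main run,
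\[
\E\{\chi(m_0)\|x'-\tilde x_q\|^2/N'\}=d_q\,\E\chi(m_0)+o(1).
\]
Since $\tilde x_q\in\mathcal T$, \eqref{eq:pyth} and the vanishing gain give $\|x'-\tilde x_q\|^2/N'\ge m_0-o_P(1)$. Thus $\E\{\chi(m)m\}\le d_q\,\E\chi(m)$ for every such $\chi$. Hence $m\le d_q$ almost surely on $\{\rho(m)>q\}$, which completes the proof of Lemma \ref{le:sat}.

\end{document}
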